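# Sharp augmented Lagrangians and exact reformulations of nonconvex–concave minimax problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A smooth minimax problem that is strongly concave in its inner variable is known to be equivalent to an explicit minimization problem. We prove that concavity is enough if the augmenting term for the inner variable is sharp instead of quadratic. For a $C^2$ payoff on compact convex sets, we give a function of both variables, computed from one value and one gradient of the payoff, that has the same stationary points, solutions and optimal value as the minimax problem. For a $C^3$ payoff, adding one Hessian and one convex subproblem yields an unconstrained, continuously differentiable function with the same properties. The additional derivative information is necessary. Even for bilinear payoffs, a deterministic formula that is differentiable and preserves the solutions and the optimal value needs a number of gradients or Hessian–vector products proportional to the dimension.

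**KEYWORDS**

Sharp augmented Lagrangian; nonconvex–concave minimax problem; exact reformulation; gap function; quadratic growth

**AMS CLASSIFICATION**

90C47; 90C30; 90C46; 65K05

## 1. Introduction

Augmented Lagrangians replace the search for a saddle point by a minimization, and what they achieve depends on the augmenting term. Fernández [1] proved that the classical augmented Lagrangian grows quadratically exactly when a single multiplier satisfies the second-order sufficient condition. For the sharp augmented Lagrangian, the multiplier may depend on the direction. He also wrote the sharp function as an infimum of smooth ones, a formula later used for computation in [2].

The Lagrangian of a nonlinear program is affine in the multiplier. In a general minimax problem $\min_x\max_y L(x,y)$ the payoff is nonlinear in $y$, so the inner maximum has no formula. Hu, Toh, Wang and Xiao [3] asked whether minimization methods can nevertheless be applied directly. When $L$ is *strongly* concave in $y$, they found an explicit function of $(x,y)$ with the right stationary points. Ma, Xiao and Zhang [4] showed that a reformulation of this kind also preserves local and global solutions. Without constraints, the function of [3] is the quadratic augmentation $L+\beta\|L_y\|^2$.

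That function fails under mere concavity. For $L=-y^4$ it takes values below the minimax value, whatever $\beta$ is. Methods for the concave case rely instead on the Moreau envelope of the maximum, which is itself defined by a minimax problem. They use separate time scales, or a regularization tied to the target accuracy [5–7].

We show that a sharp augmentation removes the need for strong concavity. If $L$ is $C^2$, weakly convex in $x$ and concave in $y$, with $x$ free and $y$ in a compact convex set $Y$, the function is

$$
L(x,y)+\frac1{2c}\|L_x(x,y)\|^2+2\max_{\nu\in Y}\langle L_y(x,y),\nu-y\rangle .
$$

Its stationary points and its minimizers are exactly those of the minimax problem (Theorem 5.1). The constant $c$ depends only on the weak convexity modulus. The inner maximizer need not be unique, and no error bound or constraint qualification is assumed.

This function is nonsmooth, so we also determine the cost of differentiability. For a $C^3$ payoff on compact convex sets, one Hessian and one convex subproblem give a continuously differentiable exact reformulation (Theorem 5.2). Conversely, when both variables have dimension $n$, every deterministic differentiable exact reformulation needs at least $(n-2)/2$ gradients or Hessian–vector products per evaluation (Theorem 5.3). In the strongly concave case one gradient suffices.

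Several ingredients are classical. Adding stationarity residuals to a Lagrangian is the idea of Di Pillo and Grippo [8]. Our residuals are the gap functions of Auslender [9] and Fukushima [10]. For monotone problems, descent properties of the former appear in [11,12]. The new point is that the payoff itself, added with the right weight, compensates for nonconvexity in $x$. The smoothing step is modelled on Fletcher's penalty function [13] and the forward–backward envelope [14], with a weight suggested by [1, Proposition 6.1]. The lower bound adapts oracle arguments for linear systems [15,16].

Unlike [3], we require a convex outer set and a bounded inner set. We do not improve the known worst-case complexity bounds.

Section 2 fixes the setting. Section 3 studies the sharp function, and Section 4 smooths it. The three main theorems are in Section 5. Section 6 applies them to algorithms, nonlinear programs and coupled constraints, and Section 7 concludes.

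## 2. Framework and notations

Let $\Omega\subset\mathbb R^n$ be closed and convex, let $Y\subset\mathbb R^m$ be compact and convex, both nonempty, and let $L:\mathbb R^n\times\mathbb R^m\to\mathbb R$ be $C^2$. We study the problem

$$
\underset{x\in\Omega}{\text{minimize}}\quad \varphi(x)=\max_{y\in Y}L(x,y). \tag{1}
$$

Throughout, we assume:

- **(A1)** $L(x,\cdot)$ is concave on $Y$ for every $x\in\Omega$.
- **(A2)** There is $\rho\ge0$ such that $L(\cdot,y)+\frac\rho2\|\cdot\|^2$ is convex on $\Omega$ for every $y\in Y$.

Assumption (A2) holds automatically if $\Omega$ is compact. We fix $c>0$ with $c\ge2\rho$.

Put $Z=\Omega\times Y$, and write its points as $z=(x,y)$ or $\zeta=(\xi,\nu)$. The subscripts $x,y,z$ denote partial derivatives. We write $\mathcal N$ for the normal cone, $\Pi$ for the Euclidean projection, $B(\mu,r)$ for a closed ball and $D$ for the diameter of $Y$.

A point $z\in Z$ is a *stationary pair* if

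$$
0\in L_x(z)+\mathcal N_\Omega(x),\qquad 0\in-L_y(z)+\mathcal N_Y(y). \tag{2}
$$

By (A1), the second inclusion means that $L(z)=\varphi(x)$. Let $\mathcal M(x)$ be the set of $y$ for which $(x,y)$ is a stationary pair. A *solution pair* is a stationary pair whose first component solves (1) globally.

The two inclusions in (2) are measured by the continuous functions

$$
R(z)=\max_{\xi\in\Omega}\Big\{\langle L_x(z),x-\xi\rangle-\frac c2\|\xi-x\|^2\Big\},\qquad
G(z)=\max_{\nu\in Y}\langle L_y(z),\nu-y\rangle .
$$

The first maximum is attained only at $\xi=x+p$, where

$$
p=p(z)=\Pi_\Omega\big(x-L_x(z)/c\big)-x .
$$

For $z\in Z$, the projection inequality gives $\langle L_x(z),p\rangle\le-c\|p\|^2$. From this and (A1),

$$
R(z)\ge\frac c2\|p\|^2,\qquad G(z)\ge\varphi(x)-L(z)\ge0. \tag{3}
$$

Thus the residual $E=R+2G$ is nonnegative on $Z$ and vanishes exactly at the stationary pairs.

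A point $z$ is *stationary* for a locally Lipschitz function $P$ over a closed convex set $X$ if $0\in\partial P(z)+\mathcal N_X(z)$, where $\partial$ is the Clarke subdifferential.

**Definition 2.1.** Let $X\supset Z$. The minimization of $P$ over $X$ is an *exact reformulation* of (1) if the following hold.

- **(a)** Its stationary points are precisely the stationary pairs, and $P(x,y)=\varphi(x)$ at them.
- **(b)** $\inf_XP=\inf_\Omega\varphi$, and its global minimizers are precisely the solution pairs.
- **(c)** If $\mathcal M(\bar x)\neq\emptyset$, then $\bar x$ is a local minimizer of (1) if and only if every point of $\{\bar x\}\times\mathcal M(\bar x)$ is a local minimizer of $P$ over $X$.
- **(d)** If $\mathcal M(\bar x)\ne\emptyset$, then

$$
\varphi(x)\ge\varphi(\bar x)+\gamma\|x-\bar x\|^2\quad\text{for all }x\in\Omega\text{ near }\bar x \tag{4}
$$

holds for some $\gamma>0$ if and only if

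$$
P(x,y)\ge\varphi(\bar x)+\gamma'\|x-\bar x\|^2\quad\text{for all }(x,y)\in X\text{ near }\{\bar x\}\times\mathcal M(\bar x) \tag{5}
$$

holds for some $\gamma'>0$.

Given (a), property (c) is the equivalence of (4) and (5) with $\gamma=\gamma'=0$.

## 3. Auxiliary problem

Consider the problem

$$
\underset{z\in Z}{\text{minimize}}\quad \bar L(z)=L(z)+R(z)+2G(z). \tag{6}
$$

An evaluation of $\bar L$ uses $L(z)$, $L'(z)$, one projection onto $\Omega$ and one linear maximization over $Y$. We have $\bar L(z)=\max_{\zeta\in Z}K(z,\zeta)$, where

$$
K(z,\zeta)=L(z)+\langle L_x(z),x-\xi\rangle-\frac c2\|\xi-x\|^2+2\langle L_y(z),\nu-y\rangle .
$$

The function $K$ is concave in $\zeta$, and $K_z$ is affine in $\zeta$. Hence the set $\mathcal A(z)$ of maximizers is convex, and so is its image under $K_z(z,\cdot)$. The maximizers are locally bounded in $z$, so the subdifferential formula for a maximum of smooth functions [17, Theorem 10.31] gives

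$$
\partial\bar L(z)=\{K_z(z,\zeta)\mid\zeta\in\mathcal A(z)\}. \tag{7}
$$

The next inequality rules out spurious stationary points.

**Proposition 3.1.** *Let $z\in Z$ and $\zeta\in\mathcal A(z)$, and put $(p,q)=\zeta-z$. Then*

$$
\langle K_z(z,\zeta),(p,2q)\rangle\le-E(z). \tag{8}
$$

*Consequently, every $s\in\partial\bar L(z)+\mathcal N_Z(z)$ satisfies*

$$
E(z)\le\frac2c\|s\|^2+4D\|s\|. \tag{9}
$$

**Proof.** With all derivatives of $L$ taken at $z$,

$$
K_x=2L_x+cp-L_{xx}p+2L_{xy}q,\qquad K_y=-L_y-L_{yx}p+2L_{yy}q. \tag{10}
$$

Since $\zeta$ is a maximizer, $R=-\langle L_x,p\rangle-\frac c2\|p\|^2$ and $G=\langle L_y,q\rangle$. In the product with $(p,2q)$ the mixed derivatives cancel, leaving

$$
\langle K_x,p\rangle+2\langle K_y,q\rangle=-2R-2G-\langle L_{xx}p,p\rangle+4\langle L_{yy}q,q\rangle .
$$

The last term is nonpositive by (A1). By (A2) and (3),

$$
-\langle L_{xx}p,p\rangle\le\rho\|p\|^2\le\frac c2\|p\|^2\le R .
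$$

This proves (8).

Because $Z$ is a product, $(p,2q)$ is a feasible direction at $z$. Its product with any element of $\mathcal N_Z(z)$ is therefore nonpositive. Choose $\zeta$ corresponding to $s$ in (7). From (8) and $\|p\|\le\sqrt{2E/c}$ we get

$$
E\le\|s\|\,\|p\|+2D\|s\|\le\frac E2+\frac1c\|s\|^2+2D\|s\|,
$$

which is (9). ∎

To compare the values of (1) and (6), fix $x\in\Omega$. The function

$$
(\xi,\nu)\mapsto L(\xi,\nu)+\frac c2\|\xi-x\|^2
$$

is strongly convex in $\xi$ with modulus $c/2$ and concave in $\nu$. Since $Y$ is compact, it has a saddle point $\hat z=(\hat x,\hat y)$ on $Z$. The point $\hat x$ is the unique minimizer over $\Omega$ of

$$
h_x=\varphi+\frac c2\|\cdot-x\|^2,
$$

which is also strongly convex with modulus $c/2$. The point $\hat z$ is used only in the analysis.

**Proposition 3.2.** *Let $x\in\Omega$.*

1. *$E(\hat z)\le\frac c2\|\hat x-x\|^2$ and $\bar L(\hat z)\le\varphi(x)-\frac c4\|\hat x-x\|^2$.*
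2. *$c\|\hat x-x\|^2\le8E(x,y)$ for every $y\in Y$.*
3. *If $\mathcal M(\bar x)\neq\emptyset$, the distance from $\hat z$ to $\{\bar x\}\times\mathcal M(\bar x)$ tends to zero as $x\to\bar x$.*
4. *If $x$ is a local minimizer of (1), then $\mathcal M(x)\ne\emptyset$.*

**Proof.** Since $\hat y$ maximizes $L(\hat x,\cdot)$, we have $G(\hat z)=0$ and $L(\hat z)=\varphi(\hat x)$. For $\xi\in\Omega$, optimality of $\hat x$ gives

$$
\langle L_x(\hat z),\hat x-\xi\rangle\le c\langle\hat x-x,\xi-\hat x\rangle\le\frac c2\|\hat x-x\|^2+\frac c2\|\xi-\hat x\|^2 .
$$

Thus $E(\hat z)=R(\hat z)\le\frac c2\|\hat x-x\|^2$. By strong convexity,

$$
\bar L(\hat z)\le h_x(\hat x)\le\varphi(x)-\frac c4\|\hat x-x\|^2. \tag{11}
$$

This proves item 1.

For item 2, let $z=(x,y)$. Use (A2), and then take $\xi=(x+\hat x)/2$ in the definition of $R$:

$$
h_x(\hat x)\ge L(z)+\langle L_x(z),\hat x-x\rangle+\frac c4\|\hat x-x\|^2\ge L(z)-2R(z).
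$$

With (3) and (11), this gives $\frac c4\|\hat x-x\|^2\le G(z)+2R(z)\le2E(z)$.

For item 3, item 2 shows that $\bar x$ minimizes $h_{\bar x}$. Adding the strong convexity inequalities for $h_x$ and $h_{\bar x}$ yields

$$
\frac c2\|\hat x-\bar x\|^2\le h_x(\bar x)-h_x(\hat x)+h_{\bar x}(\hat x)-h_{\bar x}(\bar x)=c\langle\hat x-\bar x,x-\bar x\rangle .
$$

So $\hat x\to\bar x$, and $E(\hat z)\to0$ by item 1. Every limit point of $\hat y$ then lies in $\mathcal M(\bar x)$, and compactness of $Y$ gives the claim.

Finally, a local minimizer $x$ of (1) is a local minimizer of the convex function $h_x$. Hence $\hat x=x$, and $E(\hat z)=0$ by item 1. ∎

## 4. A differentiable envelope

In this section $\Omega$ is compact and $L$ is $C^3$. We multiply $L$ by a smooth cutoff function equal to one near $Z$. This changes neither (1) nor (6), and lets us assume that $L$ has compact support.

Choose a ball $B(\mu,r)\supset Z$ with $r>0$. The matrix $K_{zz}(z,\zeta)$ is continuous, affine in $\zeta$, and constant for $z$ outside the support of $L$. We can therefore fix $a>0$ such that

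$$
\|K_{zz}(z,\zeta)\|\le a,\qquad\|K_{zz}(z,\zeta)-K_{zz}(z,\zeta')\|\le\frac ar\|\zeta-\zeta'\| \tag{12}
$$

for all $z\in\mathbb R^{n+m}$ and $\zeta,\zeta'\in Z$. Define

$$
w(\zeta)=a\Big(3-\frac{\|\zeta-\mu\|^2}{r^2}\Big),
$$

$$
S(z;u,\zeta)=K(z,\zeta)+\langle K_z(z,\zeta),u-z\rangle+\frac{w(\zeta)}2\|u-z\|^2,
$$

and

$$
\Psi(z)=\min_{u\in Z}\ \max_{\zeta\in Z}\ S(z;u,\zeta),\qquad z\in\mathbb R^{n+m}. \tag{13}
$$

By (10), the payoff enters (13) only through $L(z)$, $L'(z)$ and $L''(z)$.

The weight $w$ has the following origin. In dual form, the formula of [1, Proposition 6.1] smooths the sharp Lagrangian by adding $\frac t{2r}(r^2-\|\zeta-\mu\|^2)$ under the maximum over the multiplier $\zeta$. The function $S$ contains this term with $t=a\|u-z\|^2/r$. The smoothing thus disappears exactly when the step $u-z$ does.

On $Z$ we have $2a\le w\le3a$. Hence $S$ is strongly convex in $u$ with modulus $2a$, and concave in $\zeta$ with modulus $a\|u-z\|^2/r^2$. It has a saddle point, whose first component $T(z)$ is unique. Moreover,

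$$
S_z(z;u,\zeta)=W(z,\zeta)(z-u),\qquad W(z,\zeta)=w(\zeta)I-K_{zz}(z,\zeta),
$$

and (12) gives

$$
aI\preceq W(z,\zeta)\preceq4aI,\qquad\|W(z,\zeta)-W(z,\zeta')\|\le\frac{3a}r\|\zeta-\zeta'\|. \tag{14}
$$

**Lemma 4.1.** *For $i=0,1$, let $(u_i,\zeta_i)$ be a saddle point of $S(z_i;\cdot,\cdot)$, and let $d_i=u_i-z_i$. Then*

$$
\|u_1-u_0\|\le3\|z_1-z_0\|,\qquad\|\zeta_1-\zeta_0\|\,\|d_0\|\le6r\|z_1-z_0\|.
$$

**Proof.** Put

$$
\alpha=\|u_1-u_0\|,\qquad\beta=\frac{\|\zeta_1-\zeta_0\|}r\Big(\frac{\|d_0\|^2+\|d_1\|^2}2\Big)^{1/2}.
$$

For $\{i,j\}=\{0,1\}$, strong convexity and concavity at the saddle point give

$$
S(z_i;u_j,\zeta_i)-S(z_i;u_i,\zeta_j)\ge a\alpha^2+\frac{a\|d_i\|^2}{2r^2}\|\zeta_1-\zeta_0\|^2 .
$$

Adding the two inequalities gives $a(2\alpha^2+\beta^2)\le I_1-I_0$, where, with $z_t=(1-t)z_0+tz_1$,

$$
\begin{aligned}
I_1&=S(z_1;u_0,\zeta_1)-S(z_0;u_0,\zeta_1)=\int_0^1\langle W(z_t,\zeta_1)(z_t-u_0),z_1-z_0\rangle\,dt,\\
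I_0&=S(z_1;u_1,\zeta_0)-S(z_0;u_1,\zeta_0)=\int_0^1\langle W(z_t,\zeta_0)(z_t-u_1),z_1-z_0\rangle\,dt.
\end{aligned} \tag{15}
$$

Write $W_i=W(z_t,\zeta_i)$ and $d_t=(1-t)d_0+td_1$. Then

$$
W_1(z_t-u_0)-W_0(z_t-u_1)=\big(tW_1+(1-t)W_0\big)(u_1-u_0)-(W_1-W_0)d_t .
$$

By (14), the norm of this vector has integral at most $4a\alpha+3a\beta$. Therefore

$$
2\alpha^2+\beta^2\le(4\alpha+3\beta)\|z_1-z_0\|\le\sqrt{17}\,(2\alpha^2+\beta^2)^{1/2}\|z_1-z_0\| .
$$

So $2\alpha^2+\beta^2\le17\|z_1-z_0\|^2$. Both estimates follow, since $\|\zeta_1-\zeta_0\|\,\|d_0\|\le\sqrt2\,r\beta$. ∎

**Proposition 4.2.** *The function $\Psi$ is continuously differentiable, and*

$$
\Psi'(z)=W(z,\zeta)(z-T(z)) \tag{16}
$$

*for any saddle point $(T(z),\zeta)$. If $L$ is $C^4$, then $\Psi'$ is Lipschitz on $\mathbb R^{n+m}$. Furthermore,*

$$
\Psi(z)\ge\bar L(T(z))+\frac a2\|T(z)-z\|^2\ \text{ for all }z,\qquad\Psi(z)\le\bar L(z)\ \text{ for }z\in Z. \tag{17}
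$$

**Proof.** Keep the notation of Lemma 4.1. The saddle point inequalities give

$$
I_0\le\Psi(z_1)-\Psi(z_0)\le I_1 .
$$

Let $z_1\to z_0$. By Lemma 4.1 and (14), we have $u_1\to u_0$ and $\|(W_1-W_0)d_0\|\le18a\|z_1-z_0\|$. Hence both vectors paired with $z_1-z_0$ in (15) converge to $-W(z_0,\zeta_0)d_0$, uniformly in $t$. This proves differentiability and (16).

Since $\|d_1-d_0\|\le4\|z_1-z_0\|$, the same estimates give

$$
\|\Psi'(z_1)-\Psi'(z_0)\|\le34a\|z_1-z_0\|+\|K_{zz}(z_1,\zeta_0)-K_{zz}(z_0,\zeta_0)\|\,\|d_0\| .
$$

So $\Psi'$ is continuous.

If $L$ is $C^4$, then $K_{zz}$ is Lipschitz in $z$, uniformly in $\zeta\in Z$. The last term vanishes when neither point is in the support of $L$. Otherwise we may label the points so that $z_0$ is in the support, where $\|d_0\|$ is bounded. Thus $\Psi'$ is Lipschitz.

Taylor's formula, (12) and $w\ge2a$ give $S(z;u,\zeta)\ge K(u,\zeta)+\frac a2\|u-z\|^2$. This implies the first inequality in (17). Taking $u=z$ in (13) gives the second. ∎

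## 5. Exact reformulations and their cost

We can now prove that the sharp augmentation is exact.

**Theorem 5.1.** *Let $L$ be $C^2$, $\Omega$ closed and convex, and $Y$ compact and convex. Assume (A1) and (A2), and let $c>0$ satisfy $c\ge2\rho$. Then the minimization of $\bar L$ over $Z$ is an exact reformulation of (1).*

**Proof.** By (9), a stationary point of (6) has $E=0$, so it is a stationary pair. Conversely, let $z$ be a stationary pair. Then $z\in\mathcal A(z)$, and by (10) and (2),

$$
K_z(z,z)=(2L_x,-L_y)\in-\mathcal N_Z(z).
$$

So $z$ is stationary for (6), and $\bar L(z)=L(z)=\varphi(x)$. This proves (a).

By (3),

$$
\bar L(z)\ge\varphi(x)+R(z)+G(z)\ge\varphi(x)\qquad\text{for }z\in Z. \tag{18}
$$

With Proposition 3.2(1), this gives $\inf_Z\bar L=\inf_\Omega\varphi$. At a minimizer of $\bar L$, (18) forces $R=G=0$ and $\varphi(x)=\inf_\Omega\varphi$. Conversely, solution pairs attain this value by (a). This proves (b).

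By (18), condition (4) implies (5) with $\gamma'=\gamma\ge0$. Now suppose that (5) holds with $\gamma'\ge0$. For $x\in\Omega$ near $\bar x$, Proposition 3.2(3) allows us to apply (5) at $\hat z$. By Proposition 3.2(1),

$$
\varphi(x)\ge\varphi(\bar x)+\gamma'\|\hat x-\bar x\|^2+\frac c4\|\hat x-x\|^2\ge\varphi(\bar x)+\frac12\min\Big\{\gamma',\frac c4\Big\}\|x-\bar x\|^2 .
$$

This proves (c) and (d). ∎

By Proposition 3.2(4), every solution of (1) is the first component of a minimizer of $\bar L$. The equivalence is also stable. The vector $c(x-\hat x)$ is the gradient of the Moreau envelope of (1), which is the usual stationarity measure for this problem. Inequality (9) and Proposition 3.2(2) bound it by

$$
\|c(x-\hat x)\|^2\le16\|s\|^2+32cD\|s\|\qquad\text{for every }s\in\partial\bar L(z)+\mathcal N_Z(z).
$$

Two examples with $\Omega=Y=[-1,1]$ explain the form of the theorem.

- The term $R$ cannot be dropped. For $L=x+xy-y^4/4$, the origin is stationary for $L+2G$ (take $\nu=-1/2$), although $L_x=1$ there.
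- In (c), a single $y\in\mathcal M(\bar x)$ is not enough. For $L=(y-2)x^2$ we have $\varphi=-x^2$ and $\bar L\ge-yx^2$. So $(0,-1)$ is a local minimizer of $\bar L$, although $0$ maximizes $\varphi$.

The envelope of Section 4 inherits exactness.

**Theorem 5.2.** *Under the assumptions of Theorem 5.1, let $\Omega$ be compact, let $L$ be $C^3$, and define $\Psi$ by (12)–(13). Then $\Psi$ is continuously differentiable, and its minimization over $\mathbb R^{n+m}$ is an exact reformulation of (1). If $L$ is $C^4$, then $\Psi'$ is Lipschitz.*

**Proof.** The smoothness claims are in Proposition 4.2. By (14) and (16), $\Psi'(z)=0$ if and only if $T(z)=z$. This holds if and only if $z\in Z$ and $(z,\zeta)$ is a saddle point of $S(z;\cdot,\cdot)$ for some $\zeta$, that is,

$$
\zeta\in\mathcal A(z),\qquad0\in K_z(z,\zeta)+\mathcal N_Z(z).
$$

By (7), this is stationarity for (6). At such points $\Psi=\bar L$ by (17), so (a) follows from Theorem 5.1.

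By (17), the infima of $\Psi$ and of (6) coincide. Minimizers of either problem are stationary, and the two functions agree at stationary points. This gives (b).

If $\Psi$ satisfies (5), so does $\bar L$, because $\bar L\ge\Psi$ on $Z$. Conversely, let $\bar L$ satisfy (5) with $\gamma'\ge0$. The map $T$ is continuous and fixes $\{\bar x\}\times\mathcal M(\bar x)$. For $z$ near this set, write $T(z)=(x^+,y^+)$. Then (17) gives

$$
\Psi(z)\ge\varphi(\bar x)+\gamma'\|x^+-\bar x\|^2+\frac a2\|x^+-x\|^2\ge\varphi(\bar x)+\frac12\min\Big\{\gamma',\frac a2\Big\}\|x-\bar x\|^2 .
$$

Properties (c) and (d) now follow from Theorem 5.1. ∎

The function $\Psi$ uses a whole Hessian, and we next show that information of this order is necessary. Let $\Omega=Y=B(0,1)\subset\mathbb R^n$, and let $\mathcal B$ be the class of payoffs

$$
L_{A,b}(x,y)=\langle y,Ax-b\rangle,\qquad\|A\|\le1,\quad\|b\|\le1 .
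$$

For these payoffs, $\varphi(x)=\|Ax-b\|$.

A *query* returns either $L$ and $L'$ at a chosen point of $\mathbb R^{2n}$, or the product of $L''$ with a chosen vector. A *rule with $N$ queries* receives $z\in Z$, makes $N$ queries, and returns a number $P_L(z)$. Each query, and the returned number, may be any Borel function of $z$ and the earlier answers.

**Theorem 5.3.** *Let $n\ge2N+3$. Suppose that a rule with $N$ queries satisfies property (b) of Definition 2.1, with $X=Z$, for every $L\in\mathcal B$. Then there is $L\in\mathcal B$ such that $P_L$ has a unique minimizer, interior to $Z$, and is not differentiable there.*

**Proof.** Fix a unit vector $e$ and $\varepsilon\in(0,2/3]$. Given $A$ and $x\in\Omega$, put $b=Ax-\varepsilon e$ and run the rule for $L=L_{A,b}$ at $(x,0)$.

The answer to query $j$ is determined by $b$, one product $A\xi_j$ and one product $A^\top v_j$. As the rule runs, choose orthonormal vectors $u_0,\dots,u_N$, in a Borel way, such that $x,\xi_1,\dots,\xi_j\in\operatorname{span}\{u_0,\dots,u_j\}$ for each $j$. Let $U=\operatorname{span}\{u_0,\dots,u_N\}$ and $\delta=\operatorname{dist}(e,AU)$.

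*Step 1. If $\|A\|\le1/3$, then $P_L(x,0)\ge\varepsilon\delta/\sqrt2$.*

Here $\|b\|\le1$, so $L\in\mathcal B$ and $P_L\ge0$. We may thus assume $\delta>0$. Let $w_0$ be the normalized component of $e$ orthogonal to $AU$. Since $2N+2<n$, there is a unit vector $w_1$ orthogonal to $e$, to $AU$ and to $v_1,\dots,v_N$. It is also orthogonal to $w_0$. Set

$$
\tilde A=A-w_1(w_0+w_1)^\top A .
$$

Then $\|\tilde A\|\le1$, $\tilde A=A$ on $U$, and $\tilde A^\top v_j=A^\top v_j$ for all $j$. So the rule receives the same answers for $L_{\tilde A,b}\in\mathcal B$, and returns the same number. Also $(w_0+w_1)^\top\tilde A=0$. Property (b) for $L_{\tilde A,b}$ now gives

$$
P_L(x,0)\ge\min_{\xi\in\Omega}\|\tilde A\xi-b\|\ge\frac{|\langle w_0+w_1,b\rangle|}{\sqrt2}=\frac{\varepsilon\delta}{\sqrt2}.
$$

*Step 2. For random data, $\delta$ has a lower bound independent of $\varepsilon$ with probability at least $1/2$.*

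Let $A$ have independent $N(0,\sigma^2)$ entries, with $\sigma>0$ so small that $\|A\|\le1/3$ has probability at least $3/4$. Let $x$ be uniform on $\Omega$ and independent of $A$. Reveal the products in the order

$$
Au_0,\ Au_1,\ A^\top v_1,\ \dots,\ Au_N,\ A^\top v_N .
$$

Just before $Au_j$ is revealed, choose in a Borel way a unit vector $t_j$ orthogonal to $e$, to $Au_0,\dots,Au_{j-1}$ and to $v_1,\dots,v_{j-1}$.

The functional $A\mapsto\langle t_j,Au_j\rangle$ has unit norm and is determined by the past. In the trace inner product, it is orthogonal to every functional revealed so far. By rotation invariance and induction, the component of $A$ orthogonal to the revealed functionals remains a centred isotropic Gaussian, conditionally on the past. Hence $\langle t_j,Au_j\rangle$ has law $N(0,\sigma^2)$.

Choose $\tau>0$ such that this law gives mass at most $1/(4N+4)$ to $(-\tau,\tau)$. With probability at least $1/2$, we have $\|A\|\le1/3$ and $|\langle t_j,Au_j\rangle|\ge\tau$ for all $j$.

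On this event, Gram–Schmidt shows that the parallelotope spanned by $e,Au_0,\dots,Au_N$ has volume at least $\tau^{N+1}$. That volume is also $\delta$ times the volume spanned by $Au_0,\dots,Au_N$, which is at most one. So $\delta\ge\tau^{N+1}$.

Put $\eta=\tau^{N+1}/\sqrt2$. By Step 1, the Borel set

$$
F_\varepsilon=\big\{(A,x)\ \big|\ \|A\|\le1/3,\ x\in\Omega,\ P_{L_{A,Ax-\varepsilon e}}(x,0)\ge\eta\varepsilon\big\}
$$

has probability at least $1/2$.

*Step 3. A single payoff works for a sequence $\varepsilon\to0$.*

Almost surely $A$ is invertible. Let

$$
F'_\varepsilon=\{(A,x^*)\mid(A,x^*+\varepsilon A^{-1}e)\in F_\varepsilon\}.
$$

For fixed $A$, the uniform law on $\Omega$ and its translate by $\varepsilon A^{-1}e$ have total variation distance tending to zero with $\varepsilon$. By dominated convergence, $\liminf_{\varepsilon\to0}\Pr(F'_\varepsilon)\ge1/2$.

Hence some pair $(A,x^*)$, with $A$ invertible and $\|x^*\|<1$, belongs to $F'_{1/k}$ for infinitely many $k$. Take $L=L_{A,Ax^*}\in\mathcal B$. Its only solution pair is $(x^*,0)$. By (b), this interior point is the unique minimizer of $P_L$, and $P_L(x^*,0)=0$. A derivative there would have to vanish. But

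$$
P_L(x^*+A^{-1}e/k,\,0)\ge\eta/k
$$

for infinitely many $k$, so $P_L$ is not differentiable there. ∎

The constants $c$ and $a$ can be fixed once for the whole class $\mathcal B$. Then $\bar L$ is a rule with one query, and $\Psi$ is a rule with $2n+1$ queries. So the least number of queries for a differentiable exact reformulation on $\mathcal B$ lies between $(n-2)/2$ and $2n+1$.

## 6. Other consequences

Throughout this section $\Omega$ is compact.

### 6.1. Two methods with a single time scale

The map $T$ defines a method with fixed parameters and one Hessian per iteration. Inequality (8) suggests a first-order method, which combines a projected gradient step in $x$ with a Frank–Wolfe step in $y$. Neither method has a parameter that depends on a target accuracy.

We use two known results.

- **The Łojasiewicz inequality** [18, Theorem 3.1]. If $\Psi$ is $C^1$ and subanalytic near a critical point $\bar z$, there are $C>0$ and $\theta\in(0,1)$ such that $|\Psi(z)-\Psi(\bar z)|^\theta\le C\|\Psi'(z)\|$ near $\bar z$.
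- **A special case of** [19, Theorem 3.2]. Let $H$ be a bounded set-valued map on a compact set $Z$, with closed graph and nonempty convex values. Suppose that a continuous function takes finitely many values on $H^{-1}(0)$, is nonincreasing along the solutions of $\dot z\in H(z)$ in $Z$, and is nonconstant along those starting outside $H^{-1}(0)$. Let $z^{k+1}\in z^k+t_kH(z^k)$ be a sequence in $Z$ with $t_k>0$, $\sum t_k=\infty$ and $\sum t_k^2<\infty$. Then all its limit points lie in $H^{-1}(0)$.

**Proposition 6.1.** *Assume (A1). Let $\Omega$ and $Y$ be compact, convex and semialgebraic, let $L$ be analytic near $Z$, and let $z^0\in Z$.*

1. *The whole sequence $z^{k+1}=T(z^k)$ converges to a stationary pair.*
2. *Let $t_k\in(0,1/2]$ satisfy $\sum t_k=\infty$ and $\sum t_k^2<\infty$. Define*
$$
x^{k+1}=x^k+t_k\,p(z^k),\qquad y^{k+1}=y^k+2t_k(\nu^k-y^k),
$$
*where $\nu^k$ is any maximizer of $\langle L_y(z^k),\cdot\rangle$ over $Y$. Then every limit point of $\{z^k\}$ is a stationary pair.*

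**Proof.** Near $Z$, the function $\Psi$ is a min–max of an analytic function over compact semialgebraic sets, so it is subanalytic.

For item 1, put $d^k=z^{k+1}-z^k$. By (17),

$$
\Psi(z^{k+1})\le\Psi(z^k)-\frac a2\|d^k\|^2 .
$$

So $d^k\to0$. Any limit point $\bar z$ is then fixed by $T$, and is a stationary pair.

Let $\delta_k=\Psi(z^k)-\Psi(\bar z)$, which decreases to zero. If some $\delta_k$ is zero, the sequence is eventually constant. Otherwise, (14) and (16) give $\|\Psi'(z^k)\|\le4a\|d^k\|$. Whenever $z^k$ lies in the neighbourhood where the Łojasiewicz inequality holds, we get

$$
\delta_k^{1-\theta}-\delta_{k+1}^{1-\theta}\ge(1-\theta)\,\delta_k^{-\theta}\,\frac a2\|d^k\|^2\ge\frac{1-\theta}{8C}\|d^k\| .
$$

Sum these inequalities from an index at which $\|z^k-\bar z\|$ and $\delta_k$ are small. By induction, the iterates stay in the neighbourhood and $\sum\|d^k\|<\infty$. Hence $z^k\to\bar z$.

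For item 2, let

$$
H(z)=\{(\xi-x,\,2(\nu-y))\mid(\xi,\nu)\in\mathcal A(z)\}.
$$

This map is bounded on $Z$, with closed graph and nonempty convex values. Its zeros are the stationary pairs, and the iterates stay in $Z$ because $t_k\le1/2$. By the Łojasiewicz inequality, $\bar L=\Psi$ is locally constant on the compact set $H^{-1}(0)$, so it takes finitely many values there.

Let $z(\cdot)$ solve $\dot z\in H(z)$ in $Z$. For almost every $t>0$, both $z$ and $\bar L\circ z$ are differentiable at $t$, and $\dot z(t)$ is generated by some $\zeta\in\mathcal A(z(t))$. The function $s\mapsto\bar L(z(s))-K(z(s),\zeta)$ is nonnegative and vanishes at $t$, so its derivative there is zero. By (8),

$$
\frac d{dt}\bar L(z(t))=\langle K_z(z(t),\zeta),\dot z(t)\rangle\le-E(z(t)).
$$

Since $E$ is continuous and positive outside $H^{-1}(0)$, the cited theorem applies. ∎

### 6.2. The weak second-order condition

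Consider the nonlinear program of [1],

$$
\text{minimize } f(x)\quad\text{subject to}\quad g(x)\in Q^\circ,\ x\in\Omega,
$$

where $Q=\mathbb R^l\times\mathbb R_+^{m-l}$ and $Q^\circ$ is its polar cone. Take $L=f+\langle y,g\rangle$ and $Y=Q\cap B(0,\kappa)$. Then $\varphi$ is the sharp augmented Lagrangian

$$
\bar L_1(x;0,\kappa)=f(x)+\kappa\|\Pi_Q(g(x))\|,
$$

and $\bar L=2\bar L_1-L+R$. At a feasible point $\bar x$, we have $\varphi(\bar x)=f(\bar x)$, and $\mathcal M(\bar x)$ is the set of Lagrange multipliers of norm at most $\kappa$.

The weak second-order sufficient condition (WSOSC) holds at $\bar x$ if Lagrange multipliers exist and, for each nonzero critical direction $u$, some multiplier $y$ satisfies $\langle L_{xx}(\bar x,y)u,u\rangle>0$.

**Proposition 6.2.** *Let $f$ and $g$ be $C^3$, let $\Omega$ be a polytope, and let $\bar x$ be feasible. Then WSOSC holds at $\bar x$ if and only if, for some $\kappa>0$, the set $\mathcal M(\bar x)$ is nonempty and $\Psi$ satisfies (5) with some $\gamma'>0$.*

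**Proof.** By [1, Theorems 5.1(2) and 5.2(2)], WSOSC holds if and only if $\bar L_1(\cdot;0,\kappa)$ satisfies (4) for some $\kappa,\gamma>0$. In that case $\mathcal M(\bar x)\ne\emptyset$. Now apply property (d) in Theorem 5.2. ∎

### 6.3. Coupled constraints

The problem that motivates [3] has an inner feasible set depending on $x$:

$$
\min_{x\in\Omega}\ \max\{f(x,y)\mid y\in Y,\ g_i(x,y)\le0,\ i=1,\dots,l\}. \tag{19}
$$

It is treated there under strong concavity and nondegeneracy of the inner constraints. For global solutions, concavity and Slater's condition are enough.

**Proposition 6.3.** *Let $f$ and $g$ be $C^2$, with $f$ concave in $y$ and each $g_i$ convex in $y$. Suppose there is $\sigma>0$ such that each $x\in\Omega$ admits $y^0\in Y$ with $g_i(x,y^0)\le-\sigma$ for all $i$. Let*

$$
\kappa>\frac{\max_Zf-\min_Zf}\sigma,\qquad\Lambda=\Big\{\lambda\ge0\ \Big|\ \sum_i\lambda_i\le\kappa\Big\},
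$$

*and form $\bar L$ for the payoff $L=f-\langle\lambda,g\rangle$, with outer variable $(x,\lambda)\in\Omega\times\Lambda$. Then $\min\bar L$ is the value of (19), and the $x$-components of its minimizers are precisely the solutions of (19). The same holds for $\Psi$ if the data are $C^3$.*

**Proof.** Fix $x\in\Omega$, and let $(\lambda,y)$ be a saddle point of $L(x,\cdot,\cdot)$ on $\Lambda\times Y$. Then

$$
\min_Zf+\sigma\sum_i\lambda_i\le L(x,\lambda,y^0)\le L(x,\lambda,y)\le L(x,0,y)\le\max_Zf .
$$

So $\sum_i\lambda_i<\kappa$. Since $L$ is affine in $\lambda$, the pair $(\lambda,y)$ is also a saddle point on $\mathbb R^l_+\times Y$. Hence $\min_{\lambda\in\Lambda}\max_{y\in Y}L(x,\lambda,y)$ equals the inner maximum in (19). The claim follows from property (b) and Proposition 3.2(4). ∎

## 7. Concluding remarks

On compact convex sets, every $C^2$ nonconvex–concave minimax problem is equivalent to the minimization of an explicit function. As in nonlinear programming, a sharp augmenting term succeeds under a weaker hypothesis than a quadratic one. For $C^3$ payoffs the reformulation can be made continuously differentiable, and this necessarily costs a number of derivative queries proportional to the dimension.

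The convergence statements of Section 6.1 are qualitative. It remains open whether a descent method on $\bar L$ can match the optimal first-order complexity obtained in [7].
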